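# Online Non-Negative Matrix Factorization under Logarithmic Loss: Near-Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies online Non-negative Matrix Factorization (NMF) under the Kullback–Leibler objective. One of $m$ users arrives, and the learner announces a distribution over $n$ items. It then pays the logarithmic loss of the item that the user chooses. The benchmark is the best factorization of inner dimension $k$ in hindsight, with both factors optimized. The minimax regret is $k(m+n)$ up to a logarithmic factor, but the known methods that attain it take exponential time. We present a deterministic, parameter-free, polynomial-time learner with two guarantees on every sequence of $T$ rounds. (i) For each fixed $k$, its regret is $O((m+n)\log^{2k-1}(nT))$, which is minimax up to logarithmic factors. (ii) For all $k$ at once, its regret is $\tilde O(\sqrt{k(m+n)T})$. It therefore comes within a small constant per round of the best factorization after $\tilde O(k(m+n))$ rounds, which is optimal up to logarithms. No assumption of separability, incoherence, bounded dynamic range or random sampling is made. The results also give polynomial-time agnostic estimators of topic models in KL divergence.

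**Keywords:** Non-Negative Matrix Factorization, Online Learning, Logarithmic Loss, Topic Models, Learning with Expert Advice

## 1. INTRODUCTION

Non-negative Matrix Factorization (NMF) explains a table of counts by a few additive components [19]. With the Kullback–Leibler (KL) objective it coincides with probabilistic latent semantic analysis [15], a basic model of words in documents and of clicks in recommender systems. Such data arrive as a stream, so one would like to learn the model online.

Liu, Hoi, Zhao, Sun and Lim [20], extending [4], set out what an online NMF method should do. It should use second-order information to converge quickly, and it should choose its rank and other parameters by itself. The theory of their method, NN-APA, leaves two gaps. First, the regret bound concerns one factor, with the iterates of the other factor treated as data. It makes no comparison with the best pair of factors. Second, the rank is chosen by competing with several runs of the method, and none of these runs is known to be near the best factorization. The obstacle is computational, since NMF is non-convex and NP-hard to solve exactly [25].

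We close both gaps for the KL objective. Our learner outputs predictions that need not themselves have low rank, and it rests on two ideas.

The first is to learn the *entrywise square root* of the matrix. In this parametrization the logarithmic loss has the same curvature in every direction, whatever the data. We exploit this in a second-order algorithm with the minimax regret $O(r(m+n)\log(nT))$ against square roots of rank $r$. We then show that non-negativity of the factors makes the square root of a factorization very close to a matrix of small rank.

The second idea is to *clip each component separately*, which non-negativity also permits. The regret against every factorization is then controlled by the spectral norms of a few residual matrices. A forecaster can keep all these norms small.

Section 2 states the problem. Section 3 describes the algorithms, and Section 4 gives their regret bounds and a lower bound. Section 5 draws consequences, Section 6 discusses earlier work, and Section 7 concludes. The main proofs are in the appendices.

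## 2. PROBLEM FORMULATION

### 2.1 Problem Settings

There are $m$ users and $n\ge2$ items. In round $t$ the learner receives a user $i_t$ and outputs a distribution $p_t$ over items. It then receives an item $j_t$ and pays $\ln(1/p_t(j_t))$. The sequence is arbitrary and may depend on past predictions.

Let $\mathcal P_k$ be the set of matrices
$$P=U^\top V,\qquad U\in\mathbb R_+^{k\times m},\quad V\in\mathbb R_+^{k\times n},\quad \sum_a u_{ai}=1,\quad \sum_j v_{aj}=1 .$$
After rescaling the factors, every row-stochastic matrix of non-negative rank at most $k$ has this form. The regret against $P$ is
$$\mathrm{Reg}_T(P)=\sum_{t=1}^T\ln\frac{P_{i_tj_t}}{p_t(j_t)} .$$

Let $R_{ij}$ count the occurrences of the pair $(i,j)$. The loss of the best $P\in\mathcal P_k$ equals, up to a term depending only on $R$, the optimum of the KL form of NMF:
$$\min_{U,V\ge0}\ \sum_{i,j}\Big[R_{ij}\ln\frac{R_{ij}}{(U^\top V)_{ij}}-R_{ij}+(U^\top V)_{ij}\Big].$$

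A factorization has *overlap* at most $h$ if, for each pair $(i,j)$, at most $h$ components satisfy $u_{ai}v_{aj}>0$. This holds, for example, if each user or each item involves at most $h$ components.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $S_i$ for row $i$ of $S$, and $\mathbf e_j$ for a basis vector. The notation $\tilde O$ hides logarithmic factors.

### 2.2 Existing Methods: Revisited

NN-APA [20] updates one column of $U$ and one of $V$ per observation. Its Theorem 1 bounds $\sum_t[\ell(\mathbf w_t,\mathbf x_t,y_t)-\ell(\mathbf w,\mathbf x_t,y_t)]$, where $\mathbf w$ is one factor vector and $\mathbf x_t$ is the algorithm's own current value of the other. If the $\mathbf x_t$ are poor, so is the benchmark. That analysis is for ratings under an absolute-type loss. We treat observed choices under logarithmic loss, and we let both factors of the benchmark vary.

Two standard methods do bound $\mathrm{Reg}_T$. A separate add-half estimator for each user [18] is efficient, but its regret is of order $mn\ln T$ because it ignores the factorization. A Bayesian mixture over a fine grid of factors has regret $O(k(m+n)\ln(nT))$, but the grid has $(nT)^{\Theta(k(m+n))}$ points.

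## 3. THE PROPOSED METHOD

### 3.1 Second-Order Learning of the Square Root

Suppose that we predict $p(j)=s_j^2/\|s\|^2$ for a positive vector $s$, and that the benchmark is $S_{ij}^2$ with $S\ge0$. Since $\ln x\le x-1$,
$$\ln\frac{S_{ij}^2}{p(j)}\le \frac{2S_{ij}}{s_j}-3+\|s\|^2. \tag{1}$$
The right side is linear in $S$. We therefore keep, for each user $i$, the number of visits $d_i$ and the sum $y_i$ of the vectors $\mathbf e_{j}/s_{j}$ over those visits. The best $S$ of rank $r$ is then governed by the top $r$ eigenvalues of $\sum_i y_iy_i^\top/d_i$.

We track a smoothed version of their sum. Let $\mathcal K$ be the set of symmetric $n\times n$ matrices with $0\prec W\prec I$ and $\operatorname{tr}W\le r$. Define
$$\Phi(B)=\max_{W\in\mathcal K}\big[\operatorname{tr}(WB)+\Psi(W)\big],\qquad \Psi(W)=16r\ln\det W+8n\ln\det(I-W). \tag{2}$$
The maximizer is unique and has the same eigenvectors as $B$. Its eigenvalue $w$ corresponding to an eigenvalue $\lambda$ of $B$ solves
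$$\lambda+\frac{16r}{w}-\frac{8n}{1-w}=\mu, \tag{3}$$
where the multiplier $\mu\ge0$ of the trace constraint is found by bisection.

**Algorithm 1: NN-Root($r$)**

Start with $d_i=0$ and $y_i=0\in\mathbb R^n$ for all users. In each round:

1. Receive the user $i$ and increase $d_i$ by one.
2. Let $B=\sum_{l:d_l>0}y_ly_l^\top/d_l$, and let $W$ be the maximizer in (2).
3. Put $z=y_i/d_i$, $b=Wz$ and $g=z^\top W(I-W)z$. For each item $j$ put
$$\sigma_j=\frac{2W_{jj}}{d_i}+g\Big(\frac{W_{jj}}{2r}+\frac1{2n}\Big),\qquad s_j=\sqrt{b_j^2+\sigma_j}.$$
4. Predict $p(j)=s_j^2/\|s\|^2$.
5. Receive the item $j$ and add $\mathbf e_j/s_j$ to $y_i$.

*Remark.* One may read $b_j$ as an estimate of $S_{ij}$ and $\sigma_j$ as its variance. The first term of $\sigma_j$ reflects uncertainty about the user, and the second reflects uncertainty about the item subspace. There is no step size, and a round costs one $n\times n$ eigendecomposition.

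### 3.2 Learning with Spectral Tests

The second algorithm is designed for large $k$. For a horizon $T$, put
$$H=\lceil\log_2(nT)\rceil,\quad \Lambda=1+\ln(nT),\quad M=m(1+\lfloor\log_2T\rfloor),\quad N=M+n,\quad \eta=\frac1{2\sqrt N}.$$
For $\ell=0,\dots,2H$ define
$$c_\ell=\frac{2^{-\ell}}{4\Lambda},\qquad \varphi_\ell(x)=\frac{\sqrt{c_\ell}}{\max(x,c_\ell)} .$$
Note that $\varphi_\ell(x)^2\le1/x$.

The $d$-th visit of user $i$ is assigned to the *row* $\rho=(i,\lfloor\log_2d\rfloor)$, which has *weight* $\omega=2^{-\lfloor\log_2d\rfloor}$. There are $M$ rows, and a row of weight $\omega$ is used at most $1/\omega$ times. For a candidate distribution $p$ and an item $j$, define the residual $\xi=\xi^\ell(p,j)\in\mathbb R^n$ by
$$\xi_l=\sqrt\omega\,\big(\mathbb 1[l=j]-p_l\big)\,\varphi_\ell(p_l+\omega/n).$$
Define also the $N\times N$ matrices
$$X^\ell(p,j)=\begin{pmatrix}0&\mathbf e_\rho\xi^\top\\ \xi\mathbf e_\rho^\top&0\end{pmatrix},\qquad C=\omega\begin{pmatrix}n\,\mathbf e_\rho\mathbf e_\rho^\top&0\\0&I_n\end{pmatrix},\qquad Z^\ell(p,j)=\eta X^\ell(p,j)-2\eta^2C .$$

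**Algorithm 2: NN-Test($T$)**

Start with $Q^\ell=0$ for all $\ell$. Put $J=\lceil5T^2\ln n\rceil$ and $\theta=\frac13\sqrt{8\ln n/J}$. In each round:

1. Receive the user and determine $\rho$ and $\omega$. Define
$$\Theta(p,j)=\frac{\sum_\ell\operatorname{tr}\exp(Q^\ell+Z^\ell(p,j))}{\sum_\ell\operatorname{tr}\exp(Q^\ell)} .$$
2. Starting from the uniform distribution $p^1$, compute $p^2,\dots,p^J$ by $p^{\nu+1}_j\propto p^\nu_j\exp(\theta\,\Theta(p^\nu,j))$.
3. Predict $p(j)=\frac1{1+\omega}\big(\frac\omega n+\frac1J\sum_\nu p^\nu_j\big)$.
4. Receive the item $j$ and add $\frac1J\sum_\nu Z^\ell(p^\nu,j)$ to each $Q^\ell$.

When the horizon is unknown, we restart at times $t=1,2,4,\dots$ with horizon $t$. The running time is polynomial, though the polynomial is large.

### 3.3 Learning with Multiple Experts

The final algorithm, **NN-Mix**, runs NN-Root($r$) for $r=1,2,4,\dots,2^{\lceil\log_2n\rceil}$ together with the restarted NN-Test. It averages their predictions. Each weight is proportional to the probability that the expert has assigned to the items seen so far.

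The product of the mixture's probabilities telescopes to the average of the experts' products. There are at most $4n$ experts, so the loss of NN-Mix exceeds that of its best expert by at most $\ln(4n)$.

## 4. REGRET ANALYSIS

Our main result is the following.

**THEOREM 1.** *NN-Mix is deterministic, has no parameters, and runs in time polynomial in $m,n,t$ in round $t$. There is an absolute constant $C_0$ such that the following hold for every sequence, every $T$ and $k$, and every $P\in\mathcal P_k$. Write $D=1+T/(m+n)$.*

*(a) With $L=\lceil\log_2(18kD)\rceil$,*
$$\mathrm{Reg}_T(P)\le C_0\,k(3L^2)^{k-1}(m+n)\ln(4nT).$$

*(b) In addition,*
$$\mathrm{Reg}_T(P)\le C_0\sqrt{k(m+n)T}\,\ln^3(4mnT).$$

*(c) If $P$ has a factorization with overlap at most $h$, then with $L_h=\lceil\log_2(18k(3k)^hD)\rceil$,*
$$\mathrm{Reg}_T(P)\le C_0\,hk^h(3L_h^2)^{h-1}(m+n)\ln(4nT).$$

It follows from three statements, proved in Appendices A, B and C.

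**THEOREM 2.** *For every sequence and every $S\in\mathbb R_+^{m\times n}$ of rank at most $r$, NN-Root($r$) satisfies*
$$\sum_{t=1}^T\ln\frac{S_{i_tj_t}^2}{p_t(j_t)}\le\sum_{t=1}^T\big(\|S_{i_t}\|^2-1\big)+r(4m+53n)\ln(4nT).$$

**LEMMA 1.** *Let $P\in\mathcal P_k$ and $0<\varepsilon\le1$. There is a matrix $S$ with $S_{ij}\ge\sqrt{P_{ij}}$ and $\|S_i\|^2\le1+\varepsilon$ for all $i,j$, such that*
$$\operatorname{rank}S\le1+k(3L^2)^{k-1},\qquad L=\lceil\log_2(18k/\varepsilon)\rceil .$$
*If the overlap is at most $h$, one can instead achieve*
$$\operatorname{rank}S\le1+hk^h(3L_h^2)^{h-1},\qquad L_h=\lceil\log_2(18k(3k)^h/\varepsilon)\rceil .$$

**THEOREM 3.** *On every sequence of at most $T$ rounds, the regret of NN-Test($T$) against any $P\in\mathcal P_k$ is at most*
$$\sqrt{MT}+4(H+1)\Big(\tfrac32+\ln\big((2H+1)N\big)\Big)\sqrt{2\Lambda kNT}.$$

*Proof of Theorem 1.* For (a) and (c), take $S$ from Lemma 1 with $\varepsilon=1/D$, so that $\varepsilon T\le m+n$. Since $\operatorname{rank}S\le n$, some expert NN-Root($r$) has $\operatorname{rank}S\le r<2\operatorname{rank}S$. Apply Theorem 2 to this expert, use $S_{ij}^2\ge P_{ij}$, and add the overhead $\ln(4n)$.

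For (b), sum Theorem 3 over the restarts, whose horizons grow geometrically and are at most $T$. Then add the same overhead. ∎

The next bound holds regardless of running time. Its proof, in Appendix D, is the standard argument of Shtarkov [23].

**THEOREM 4.** *Let $2\le k\le\min(m,n)$, $K=k\max(m,n)$ and $T\ge438K$. For every deterministic learner there are a sequence and a $P\in\mathcal P_k$ with*
$$\mathrm{Reg}_T(P)\ge\frac K4\ln\frac{T}{438K}.$$
*Moreover, $P$ has overlap one and its entrywise square root has rank at most $k$.*

*Remark (optimality).*

- Part (a) is minimax up to logarithmic factors for each fixed $k$. For polynomial horizons it remains $(m+n)^{1+o(1)}$ as long as $k=o(\log(m+n)/\log\log(m+n))$.
- Theorem 4 shows that the average regret can still be a positive constant after $\Theta(k(m+n))$ rounds. Part (b) makes it small after $\tilde O(k(m+n))$ rounds, for every $k$.
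- Theorem 2, and part (c) with $h=1$, match Theorem 4 up to a constant factor once $T\ge K^{1+\gamma}$, for fixed $\gamma>0$ and large $K$.

*Remark (non-negativity).* Lemma 1 needs non-negative factors, and ordinary low rank is not enough. The row-stochastic matrix $P_{ij}=\frac2n\sin^2(\pi(i-j)/n)$ has rank three. Its square root is circulant, with an eigenvalue of magnitude $\Omega(\sqrt n/f^2)$ at each frequency $1\le f<n/2$. So for $r\le n/4$, every rank-$r$ approximation has mean squared row error $\Omega(r^{-3})$.

*Remark (precision).* Running times count arithmetic operations and eigendecompositions, but inverse-polynomial accuracy suffices. The proof of Theorem 2 allows each $s_j$ to be rounded up, at a cost of twice the total increase in $\|s\|^2$. Inequalities (7) and (8) below bound $\|B\|$ polynomially. Equation (3) then keeps the eigenvalues of $W$ inverse-polynomially far from $0$ and $1$. In Algorithm 2, errors of order $1/T$ in $\Theta$ affect only constants.

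## 5. APPLICATIONS

### 5.1 Agnostic Estimation of Topic Models

Let $\mathcal D$ be any distribution on user–item pairs, and put $\mathcal L(P)=\mathbb E_{\mathcal D}\ln(1/P_{ij})$. Up to the conditional entropy of $\mathcal D$, this is the conditional KL divergence from $\mathcal D$ to $P$.

**COROLLARY 1.** *From $T$ independent samples one can compute, in polynomial time, a row-stochastic $\hat P$ such that for all $k$*
$$\mathbb E\,\mathcal L(\hat P)\le\inf_{P\in\mathcal P_k}\mathcal L(P)+\frac{\mathcal R_k(T)}T,$$
*where $\mathcal R_k(T)$ is the smaller of the bounds (a) and (b) of Theorem 1.*

*Proof.* Let row $i$ of $P^{(t)}$ be the prediction that NN-Mix would make for user $i$ after $t-1$ samples. Its expected loss in round $t$ is $\mathbb E\mathcal L(P^{(t)})$. Take $\hat P=\frac1T\sum_tP^{(t)}$, and apply convexity of $\mathcal L$ and Theorem 1. ∎

Excess risk $\varepsilon$ thus needs $\tilde O(k(m+n)/\varepsilon^2)$ samples for every $k$, and $\tilde O((m+n)/\varepsilon)$ samples for fixed $k$. The leading constant in front of the best risk is one.

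### 5.2 Next-Item Prediction

Take $m=n$ and $i_t=j_{t-1}$. Then $\mathcal P_k$ is the class of aggregate Markov models with $k$ hidden classes [22]. For fixed $k$, Theorem 1 gives a polynomial-time sequential code with redundancy $\tilde O(n)$ against this class, compared with order $n^2\ln T$ for general Markov chains. It holds for every string, with no stationarity or mixing assumption.

## 6. RELATED WORK

Exact NMF is NP-hard [25]. Provable batch algorithms either assume separability or take time exponential in $k$ [1, 2]. Online methods for NMF and topic models [4, 14, 20, 21] come with per-factor regret bounds or converge to stationary points.

The closest statistical work is that of Falahatgar, Ohannessian and Orlitsky [8]. They prove a near-optimal KL risk for $\mathcal P_k$, but for the global minimizer of a non-convex objective. Their algorithm is only shown to reach stationary points. Huang et al. [16] and Jain and Orlitsky [17] give efficient spectral estimators in total variation, from independent samples of a low-rank distribution. The latter obtain nearly linear dependence on the rank. KL bounds for nuclear-norm estimators assume probabilities that are bounded above and below [5]. To our knowledge, no earlier polynomial-time method attains either (a) or (b) of Theorem 1, or the agnostic bound of Corollary 1.

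Convex relaxations give $\sqrt T$-type regret for online prediction of matrix entries under Lipschitz or zero–one losses [9, 12, 13]. The logarithmic loss is not Lipschitz, and those bounds do not exploit its curvature.

Several of our tools are known:

- Square-root parametrizations of likelihoods go back to Good and Gaskins [11].
- Relaxing a projection to a capped matrix is due to Warmuth and Kuzmin [28]. Christiano [7] used a log-determinant regularizer for online matrix problems.
- Counting the current input before predicting is the device of Vovk [26] and of Azoury and Warmuth [3].
- Lemma 1 combines dyadic cells with Taylor expansions, as in fast multipole methods [10].
- NN-Test is a form of defensive forecasting [27], applied to a matrix supermartingale of the type used in [9, 24]. Replacing its fixed point by an average of no-regret iterates is also a known technique; see [29].

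## 7. CONCLUSIONS

Under logarithmic loss, a polynomial-time learner can compete with the best non-negative factorization on every sequence, without knowing the rank. Its regret is near-minimax for each fixed rank. For every rank, it needs a near-optimal number of rounds to reach constant accuracy.

The results have limits. The learner returns predictions and not interpretable factors. We do not treat ratings at adversarially chosen entries, and we report no experiments. The bound in Theorem 1(a) is exponential in $k$. Whether regret $\mathrm{poly}(k)\cdot\tilde O(m+n)$ is attainable in polynomial time remains open.

## Appendix A: Proof of Theorem 2

For positive definite $n\times n$ matrices, let
$$\mathsf D(F',F)=\operatorname{tr}(F^{-1}F')-n-\ln\det(F^{-1}F').$$

**LEMMA 2.** *Let $F,F'\succ0$, let $\Delta$ be symmetric, and let $c>0$. If $E=F^{1/2}\Delta F^{1/2}/c$ satisfies $\|E\|_F\le1/2$, then*
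$$\operatorname{tr}((F'-F)\Delta)-c\,\mathsf D(F',F)\le c\|E\|_F^2 .$$

*Proof.* Put $Y=F^{-1/2}F'F^{-1/2}$. The left side divided by $c$ equals
$$\ln\det Y-\operatorname{tr}(Y(I-E))+n-\operatorname{tr}E .$$
The matrix $Y(I-E)$ has positive eigenvalues, so $\ln\det(Y(I-E))\le\operatorname{tr}(Y(I-E))-n$. The display is therefore at most $-\ln\det(I-E)-\operatorname{tr}E$. Finally, $-\ln(1-x)-x\le x^2$ for $|x|\le1/2$. ∎

Let $A_t=\sum_{l:d_l>0}y_ly_l^\top/d_l$ at the end of round $t$, with $A_0=0$. Fix a round with user $i$ and item $j$, and use the notation of Algorithm 1. Write $d=d_i$, $\tau=1/s_j$ and $\bar W=I-W$.

**Step 1: increasing the count.** If $d=1$, then $z=0$ and $B=A_{t-1}$. Otherwise $A_{t-1}-B=\frac d{d-1}zz^\top$. In both cases $A_{t-1}\succeq B+zz^\top$. Evaluating (2) for $A_{t-1}$ at $W$ gives
$$\Phi(A_{t-1})\ge\Phi(B)+z^\top Wz. \tag{4}$$

**Step 2: adding the observation.** Put $q=\bar Wz$, so that $z=q+b$. Then $A_t=B+\Delta_1+\Delta_2$, where
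$$\Delta_1=\tau(q\mathbf e_j^\top+\mathbf e_jq^\top)+\frac{\tau^2}d\mathbf e_j\mathbf e_j^\top,\qquad \Delta_2=\tau(b\mathbf e_j^\top+\mathbf e_jb^\top).$$
We will charge $\Delta_1$ to the first barrier in $\Psi$ and $\Delta_2$ to the second.

For any $W'\in\mathcal K$, with $\bar W'=I-W'$, first-order optimality of $W$ gives
$$\operatorname{tr}(W'B)+\Psi(W')\le\Phi(B)-16r\,\mathsf D(W',W)-8n\,\mathsf D(\bar W',\bar W).$$
Define
$$E_1=\frac{W^{1/2}\Delta_1W^{1/2}}{16r},\qquad E_2=-\frac{\bar W^{1/2}\Delta_2\bar W^{1/2}}{8n}.$$
The matrices $W$ and $\bar W$ commute and lie between $0$ and $I$. Hence $q^\top Wq\le g$ and $b^\top\bar Wb\le g$, and so
$$\|E_1\|_F\le\frac{2\tau\sqrt{gW_{jj}}+\tau^2W_{jj}/d}{16r},\qquad \|E_2\|_F\le\frac{2\tau\sqrt g}{8n}.$$
Since $\tau^2\sigma_j\le1$, we have
$$\tau^2gW_{jj}\le2r,\qquad \tau^2W_{jj}/d\le\tfrac12,\qquad \tau^2g\le2n .$$
Both Frobenius norms are therefore less than $1/2$. Using $(x+y)^2\le2x^2+2y^2$ for the first, we also get
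$$16r\|E_1\|_F^2\le\tau^2\Big(\frac{gW_{jj}}{2r}+\frac{W_{jj}}d\Big),\qquad 8n\|E_2\|_F^2\le\frac{\tau^2g}{2n}.$$

Apply Lemma 2 to $(W,W',\Delta_1)$ with $c=16r$, and to $(\bar W,\bar W',-\Delta_2)$ with $c=8n$. The linear term is $\operatorname{tr}(W(\Delta_1+\Delta_2))=2\tau b_j+\tau^2W_{jj}/d$. Maximizing over $W'$ gives
$$\Phi(A_t)-\Phi(B)\le2\tau b_j+\tau^2\sigma_j\le1+\tau^2(b_j^2+\sigma_j)=2. \tag{5}$$

**Step 3: the total mass.** Since $\operatorname{tr}W\le r$, we have $\sum_l\sigma_l\le2r/d+g$. Also $\|b\|^2+g=z^\top Wz$. Thus
$$\|s\|^2\le z^\top Wz+2r/d. \tag{6}$$

Combining (4), (5) and (6) gives $\Phi(A_t)-\Phi(A_{t-1})\le2-\|s\|^2+2r/d$. Let $s^{(t)}$ be the vector $s$ of round $t$, and put $\Gamma=\sum_t(2-\|s^{(t)}\|^2)\le2T$. We have $\Phi(0)\le0$, and the terms $1/d$ sum to at most $m(1+\ln T)$. Hence
$$\Phi(A_T)\le\Gamma+2rm(1+\ln T). \tag{7}$$

**Step 4: the benchmark.** Let $\Pi$ be an orthogonal projection of rank at most $r$, and let $\delta=1/(4T)$. The matrix $W^*=(1-2\delta)\Pi+(\delta/n)I$ lies in $\mathcal K$, and its eigenvalues are at least $\delta/n$. The eigenvalues of $I-W^*$ are at least $\delta$ on the range of $\Pi$ and equal $1-\delta/n$ on its complement. Evaluating (2) at $W^*$ gives
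$$\Phi(A_T)\ge(1-2\delta)\operatorname{tr}(\Pi A_T)-24rn\ln(4nT)-4n. \tag{8}$$
Put $R_0=2rm(1+\ln T)+24rn\ln(4nT)+4n$. By (7) and (8),
$$\operatorname{tr}(\Pi A_T)-\Gamma\le\frac{2\delta\Gamma+R_0}{1-2\delta}\le2(1+R_0)\le r(4m+53n)\ln(4nT). \tag{9}$$

Now let $\Pi$ project onto the row space of $S$. For each user with $d_i>0$,
$$2\langle y_i,S_i\rangle-d_i\|S_i\|^2\le\|\Pi y_i\|^2/d_i .$$
Summing (1) over the rounds therefore gives
$$\sum_t\ln\frac{S_{i_tj_t}^2}{p_t(j_t)}\le2\sum_i\langle y_i,S_i\rangle-T-\Gamma\le\operatorname{tr}(\Pi A_T)-\Gamma+\sum_t\big(\|S_{i_t}\|^2-1\big).$$
Inequality (9) completes the proof. ∎

## Appendix B: Proof of Lemma 1

**Claim.** *Let $x_{ij}=\langle\alpha_i,\beta_j\rangle\le1$ with $\alpha_i,\beta_j\in[0,1]^h$, and let $L$ be an integer with $2^{L-1}\ge h$. Then some matrix $F$ of rank at most $h(3L^2)^{h-1}$ satisfies $|F_{ij}-\sqrt{x_{ij}}|\le3\cdot2^{-L}$ for all $i,j$.*

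*Proof.* If $\alpha_i=0$, set $F_i=0$. Otherwise let $c_i$ be the largest coordinate of $\alpha_i$, and call one position attaining it the pivot. Obtain $w_i$ from $\alpha_i/c_i$ by setting to zero every coordinate that is at most $2^{-(3L-1)}$. Then
$$0\le x_{ij}-c_i\langle w_i,\beta_j\rangle\le h\,2^{-(3L-1)}\le2^{-2L},$$
so the square root changes by at most $2^{-L}$.

Round each non-zero coordinate of $w_i$ up to a power of two, and call the result $\bar w$. Group the rows by their pivot and by $\bar w$. Each non-pivot coordinate of $\bar w$ has $3L$ possible values, so there are at most $h(3L)^{h-1}$ groups.

Fix a group. If $\langle\bar w,\beta_j\rangle=0$, set $F_{ij}=0$. Otherwise, since $\bar w/2\le w_i\le\bar w$,
$$\sqrt{c_i\langle w_i,\beta_j\rangle}=\sqrt{c_i\langle\bar w,\beta_j\rangle}\,\sqrt{1-\zeta_{ij}},\qquad \zeta_{ij}=1-\frac{\langle w_i,\beta_j\rangle}{\langle\bar w,\beta_j\rangle}\in[0,\tfrac12].$$
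Define $F_{ij}$ by replacing $\sqrt{1-\zeta}$ with its Taylor polynomial of degree $L-1$. The absolute values of the non-constant Taylor coefficients sum to one, so the remainder is at most $2^{-L}$. The prefactor is at most $\sqrt2$. The total error is thus at most $(1+\sqrt2)2^{-L}$.

Within the group, $F_{ij}/\sqrt{c_i}$ is a polynomial of degree less than $L$ in the $h-1$ non-pivot coordinates of $w_i$. Its coefficients depend only on $j$. There are at most $L^{h-1}$ monomials, so the rows of the group span at most $L^{h-1}$ dimensions. Summing over the groups proves the claim. ∎

Put $\pi_j=\sum_av_{aj}$, so that $\sum_j\pi_j=k$. Let $\alpha_i=(u_{ai})_a$ and $\beta_j=(v_{aj}/\pi_j)_a$, with $\beta_j=0$ if $\pi_j=0$. Then $P_{ij}=\pi_jx_{ij}$ and $x_{ij}\le1$.

Suppose that $F$ approximates $\sqrt x$ entrywise within $\delta=\varepsilon/(6k)$. Define $S_{ij}=\sqrt{\pi_j}\,(F_{ij}+\delta)$. Then $\operatorname{rank}S\le\operatorname{rank}F+1$ and
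$$\sqrt{P_{ij}}\le S_{ij}\le\sqrt{P_{ij}}+2\delta\sqrt{\pi_j}.$$
Hence $\|S_i\|^2\le(1+2\delta\sqrt k)^2\le1+\varepsilon$. The claim with $h=k$ supplies such an $F$, which proves the first statement.

For the second statement, put $x^{\mathcal I}_{ij}=\sum_{a\in\mathcal I}\alpha_{ia}\beta_{ja}$ for $\mathcal I\subseteq[k]$. Möbius inversion gives
$$\sqrt{x_{ij}}=\sum_{\mathcal J\subseteq[k]}\ \sum_{\mathcal I\subseteq\mathcal J}(-1)^{|\mathcal J\setminus\mathcal I|}\sqrt{x^{\mathcal I}_{ij}} .$$
If $|\mathcal J|>h$, then $\mathcal J$ contains some $a$ with $\alpha_{ia}\beta_{ja}=0$, and the inner sum cancels in pairs. So $\sqrt x$ is a linear combination of the at most $k^h$ matrices $\sqrt{x^{\mathcal I}}$ with $1\le|\mathcal I|\le h$. The absolute values of the coefficients sum to at most $\sum_{|\mathcal J|\le h}2^{|\mathcal J|}\le(3k)^h$.

Apply the claim to each of these matrices with $L_h$ in place of $L$. The total error is at most $3\cdot2^{-L_h}(3k)^h\le\delta$, and the ranks add up to at most $hk^h(3L_h^2)^{h-1}$. ∎

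## Appendix C: Proof of Theorem 3

We use two standard facts.

- The Golden–Thompson inequality: $\operatorname{tr}e^{Q+Z}\le\operatorname{tr}(e^Qe^Z)$ for symmetric $Q$ and $Z$.
- The Hedge bound [6, Theorem 2.2]: over $J$ rounds with $n$ actions and gains in $[0,1]$, exponential weights with rate $\sqrt{8\ln n/J}$ has regret at most $\sqrt{J\ln n/2}$.

**Step 1: each candidate passes the tests on average.** Fix a round, an index $\ell$ and a distribution $p$, and draw $j\sim p$. Since $\varphi_\ell(x)^2\le1/x$,
$$\mathbb E\xi=0,\qquad \mathbb E\xi\xi^\top\preceq\omega\operatorname{diag}\big(p_l\,\varphi_\ell(p_l+\omega/n)^2\big)\preceq\omega I .$$
For every $j$ we also have $\|\xi\|\le\sqrt n+1\le2\sqrt n$.

It follows that $\mathbb EX=0$, $\mathbb EX^2\preceq C$ and $Z\preceq\eta X\preceq I$. Moreover $4\eta^2\|C\|\le1$. Using $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb Ee^Z\preceq I-2\eta^2C+\eta^2C+4\eta^4C^2\preceq I .$$
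Golden–Thompson now gives $\sum_jp_j\Theta(p,j)\le1$, and $0\le\Theta(p,j)\le e<3$ for all $j$.

**Step 2: the residual matrices stay small.** Step 2 of Algorithm 2 is Hedge with gains $\Theta(p^\nu,\cdot)/3$. By Step 1 and the Hedge bound, every item $j$ satisfies
$$\frac1J\sum_\nu\Theta(p^\nu,j)\le1+3\sqrt{\frac{\ln n}{2J}}\le1+\frac1T .$$
The function $\operatorname{tr}\exp$ is convex. So the update multiplies $\sum_\ell\operatorname{tr}\exp(Q^\ell)$ by at most $1+1/T$, whichever item occurs. At the end this sum is at most $e(2H+1)N$.

Write $\langle\cdot\rangle$ for the average over $\nu$, and define the $M\times n$ matrices
$$G^\ell=\sum_t\mathbf e_{\rho_t}\big\langle\xi^\ell(p^\nu,j_t)\big\rangle^\top .$$
Then
$$Q^\ell=\eta\begin{pmatrix}0&G^\ell\\ G^{\ell\top}&0\end{pmatrix}-2\eta^2\sum_tC_t .$$
The weights of the rounds assigned to any one row sum to at most one. Hence $\sum_t\omega_t\le M$ and $\sum_tC_t\preceq NI$. Comparing largest eigenvalues gives
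$$\|G^\ell\|\le\bar G:=2\sqrt N\Big(\tfrac32+\ln\big((2H+1)N\big)\Big)\quad\text{for all }\ell. \tag{10}$$

**Step 3: clipping each component.** Give a number $x\in[0,1]$ the *class* $\kappa<H$ if $2^{-\kappa-1}<x\le2^{-\kappa}$, and the class $H$ if $x\le2^{-H}$. Fix a round with user $i$ and an inner iterate $p^\nu$. Put $q_l=p^\nu_l+\omega/n$, and note that $q_l\ge1/(nT)$.

If $u_{ai}$ and $v_{al}$ have classes $\kappa$ and $\kappa'$, define
$$f_a(l)=\frac{u_{ai}v_{al}}{\max(q_l,c_{\kappa+\kappa'})}.$$
We claim that
$$\ln\frac{P_{il}}{q_l}\le\sum_af_a(l)-1\quad\text{for all }l,\qquad\text{and}\qquad\sum_lp^\nu_l\sum_af_a(l)\le1. \tag{11}$$

The second inequality follows from $\sum_af_a(l)\le P_{il}/q_l$. For the first, there are two cases.

- If $q_l\ge c_{\kappa+\kappa'}$ for every component, then $\sum_af_a(l)=P_{il}/q_l$, and we use $\ln x\le x-1$.
- Otherwise some component has $c_{\kappa+\kappa'}>q_l\ge2^{-H}$. This forces $\kappa,\kappa'<H$, so $u_{ai}v_{al}>2^{-\kappa-\kappa'}/4$. Then $f_a(l)>\Lambda\ge1+\ln(P_{il}/q_l)$, and the other terms are non-negative.

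By concavity of the logarithm, $\ln(1/p_t(j))\le\omega_t+\langle\ln(1/q_j)\rangle$. Together with (11), this bounds the regret by
$$\sum_t\omega_t+\sum_a\sum_t\Big\langle\sum_l\big(\mathbb 1[l=j_t]-p^\nu_l\big)f_a(l)\Big\rangle. \tag{12}$$
The first sum is at most $\min(M,T)\le\sqrt{MT}$.

**Step 4: each component gives a sum of bilinear forms.** Fix $a$. For each class define vectors $x_\kappa\in\mathbb R^M$ and $y_{\kappa'}\in\mathbb R^n$ as follows.

- Put $x_\kappa(\rho)=\omega_\rho^{-1/2}2^{\kappa/2}u_{ai}$ if $\rho$ is a used row of user $i$ and $u_{ai}$ has class $\kappa$.
- Put $y_{\kappa'}(l)=2^{\kappa'/2}v_{al}$ if $v_{al}$ has class $\kappa'$.

All other entries are zero. We have
$$f_a(l)=2\sqrt\Lambda\,(2^{\kappa/2}u_{ai})(2^{\kappa'/2}v_{al})\,\varphi_{\kappa+\kappa'}(q_l).$$
So the term of (12) for component $a$ equals
$$2\sqrt\Lambda\sum_{\kappa,\kappa'}x_\kappa^\top G^{\kappa+\kappa'}y_{\kappa'} .$$

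Let $d_i$ be the final number of visits of user $i$, and put $T_a=\sum_id_iu_{ai}$. The values $1/\omega_\rho$ over the used rows of user $i$ sum to at most $2d_i$. A number $x$ of class $\kappa$ satisfies $2^\kappa x^2\le x$. Therefore
$$\sum_\kappa\|x_\kappa\|^2\le2T_a,\qquad\sum_{\kappa'}\|y_{\kappa'}\|^2\le1 .$$
By (10) and Cauchy–Schwarz, the term for component $a$ is at most $2(H+1)\bar G\sqrt{2\Lambda T_a}$. Finally $\sum_aT_a\le T$, so $\sum_a\sqrt{T_a}\le\sqrt{kT}$. Substituting into (12) proves the theorem. ∎

## Appendix D: Proof of Theorem 4

For an alphabet of size $A\ge2$ and a length $t\ge A$, let $\mathcal S(A,t)$ be the sum, over all strings, of their maximum i.i.d. likelihood. Put $f(x)=x^xe^{-x}/x!$. The strings with counts $x_1,\dots,x_A$ contribute $\prod_lf(x_l)/f(t)$ in total.

Stirling's bounds give $f(x)\ge1/(e\sqrt{x+1})$ and $f(t)\le1/\sqrt t$. By the inequality of arithmetic and geometric means, each count vector contributes at least $\sqrt t\,(2e^2t/A)^{-A/2}$. There are at least $(t/A)^{A-1}$ count vectors. Hence
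$$\ln\mathcal S(A,t)\ge\frac{A-1}2\ln\frac{t}{219A}.$$

If $n\ge m$, use $m'=k$ users and $A=n$ items. Otherwise use $m'=m$ users and $A=k$ items. In both cases $m'A=K$.

Any choice of distributions on these items for these users extends to some $P\in\mathcal P_k$. In the first case take one component per user, and let the remaining users copy the first. In the second case take one component per item. The overlap is one. The entrywise square root has at most $k$ distinct rows or at most $k$ non-zero columns, so its rank is at most $k$.

Present the users cyclically, so that each appears at least $T/(2m')$ times. The learner's probabilities of the item sequences sum to at most one. Their maximum likelihoods sum to the product of the $m'$ quantities $\mathcal S$. Some sequence therefore has regret at least
$$\frac{m'(A-1)}2\ln\frac{T}{438\,m'A}\ge\frac K4\ln\frac T{438K}. \qquad ∎$$
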